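\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Mask}{\mathrm{Mask}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}

\title{Lower Bounds for Agnostically Learning Disjunctions\\ in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the complexity of distribution-free agnostic learning of disjunctions over $\{0,1\}^n$ can be reduced. Diakonikolas, Kane and Ren gave a Statistical Query (SQ) learner of complexity $2^{\tilde O(n^{1/3})}$, below the $2^{\Omega(n^{1/2})}$ barrier for correlational queries. For constant excess error, two rounds of queries suffice for their bound, and no super-polynomial lower bound was known for two rounds. We prove that two rounds require complexity $2^{\tilde\Omega(n^{2/9})}$, and that every constant number of rounds requires complexity $2^{n^{\Omega(1)}}$. Quasi-polynomial complexity requires $\Omega(\log\log n)$ rounds. These bounds hold for weak learning, even if correlational queries may be fully adaptive. We also obtain bounds of the form $2^{n^{\Omega(1)}}$ for approximate agnostic learning and for realizable learning of read-once DNF in constantly many rounds.
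\end{abstract}

\section{Introduction}

Disjunctions are among the simplest concepts whose agnostic learnability is unresolved. In the distribution-free agnostic model~\cite{KSS94}, the learner has access to an arbitrary distribution $D$ on $\{0,1\}^n\times\{0,1\}$. It must find a hypothesis $h$ with $\pr_{(x,y)\sim D}[h(x)\ne y]\le\opt+\eps$, where $\opt$ is the least error of a concept in the class.

For constant $\eps$, polynomial regression solves this problem with complexity $2^{\tilde O(n^{1/2})}$~\cite{KKMS08}. The exponent $1/2$ is optimal for Correlational Statistical Query (CSQ) algorithms~\cite{GKK20}. Diakonikolas, Kane and Ren~\cite{DKR25} lowered it to $1/3$ in the general Statistical Query (SQ) model~\cite{Kea98}; see also~\cite{CPS26}. Patel~\cite{Pat26} has since used this algorithm to separate SQ learning from dimension complexity.

Lower bounds have not kept up. To our knowledge, the best SQ lower bound is still $n^{\Omega(\log(1/\eps))}$~\cite{Fel12}, which is polynomial for constant $\eps$. Yet the argument of~\cite{DKR25} leaves the CSQ model only briefly. It needs one batch of label-independent queries, to find regions on which the examples have low Hamming weight. One batch of correlational queries then determines the error of every disjunction (Appendix~\ref{app:upper}). This suggests the following model.

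\begin{definition}[$R$-round SQ learner]\label{def:model}
A \emph{query} is a function $\phi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. An oracle of tolerance $\tau\le1$ may answer it with any number within $\tau$ of $\E_D[\phi]$. The query is \emph{correlational} if $\phi(x,y)=(2y-1)g(x)$ for some $g$. A \emph{round} consists of any number of adaptively chosen correlational queries, followed by one batch of arbitrary queries that are answered together. An \emph{$R$-round algorithm} outputs a hypothesis after $R$ rounds. It may be randomized and may use unlimited computation. If it makes at most $q\ge1$ queries in total, its \emph{complexity} is $q/\tau$.

The algorithm is an \emph{$\eta$-weak learner} if, for every $D$ with $\opt\le\eta$ and every valid oracle, it outputs a hypothesis of error less than $1/2$ with probability at least $2/3$.
\end{definition}

Every CSQ algorithm and every non-adaptive SQ algorithm uses one round. An agnostic learner with excess error $\eps$ is an $\eta$-weak learner for every $\eta<1/2-\eps$. Our main result limits what the second round can achieve.

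\begin{theorem}[Main Result]\label{thm:two}
For every constant $\eta>0$, every two-round $\eta$-weak learner for monotone disjunctions over $\{0,1\}^n$ has complexity $2^{\Omega(n^{2/9}/\log n)}$.
\end{theorem}

The optimal two-round exponent therefore lies between $2/9$ and $1/3$. No constant number of rounds brings the exponent to zero. Let
\[
\gamma_R=\frac{1}{4\left((3/2)^R-1\right)},\qquad\text{so that}\qquad \gamma_1=\tfrac12,\quad\gamma_2=\tfrac15,\quad\gamma_3=\tfrac2{19}.
\]

\begin{theorem}[Any Number of Rounds]\label{thm:many}
For all $R\ge1$ and $\eta\in(0,1/2]$, every $R$-round $\eta$-weak learner for monotone disjunctions over $\{0,1\}^n$ has complexity at least
$\frac1{24}\,2^{\,n^{\gamma_R}\sqrt{\eta/R}/100}$.
\end{theorem}

\paragraph{Discussion}
For $R=1$, Theorem~\ref{thm:many} recovers the $2^{\Omega(\sqrt n)}$ bound of~\cite{GKK20}. At the other extreme, it shows that an agnostic learner of quasi-polynomial complexity needs $(1-o(1))\log_{3/2}\log n$ rounds.

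Taking $\eta=1/(5\alpha)$ gives a lower bound for learning to error $\alpha\cdot\opt+1/4$. For this task,~\cite{DKR25} gives an adaptive SQ algorithm of complexity $2^{\tilde O(n^{1/3}\alpha^{-2/3})}$. By Theorem~\ref{thm:many}, two rounds and polynomial complexity force $\alpha=\Omega(n^{2/5}/\log^2n)$. Such algorithms thus cannot match the ratios close to $n^{1/3}$ that Awasthi, Blum and Sheffet~\cite{ABS10} obtain from samples in polynomial time.

It is noted in~\cite{DKR25} that faster agnostic learners for disjunctions would give faster learners for DNF. Our lower bound extends to that problem too: realizable learning of read-once monotone DNF in constantly many rounds has complexity $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:dnf}).

The closest earlier work concerns one round. Daniely and Feldman~\cite{DF19} prove non-adaptive lower bounds from margin complexity. Edmonds, Nikolov and Pitassi~\cite{ENP22} characterize agnostic learning under non-interactive local privacy. Dagan and Feldman~\cite{DF20} use moment matching to treat large-margin halfspaces, and they ask for lower bounds against several rounds. Hierarchies of rounds are known for problems built for the purpose, such as masked parity~\cite{KLNRS11} and pointer chasing~\cite{JMR20}. Our theorems give no new bound for SQ algorithms with unlimited adaptivity.

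\subsection{Technical Overview}

Throughout, the goal is a lower bound of about $2^k$ using as few variables as possible.

\paragraph{One Key per Round}
The approximate degree of OR yields two distributions on $O(k^2)$ bits that have the same $k$-wise marginals but are told apart by OR~\cite{NS94,BIVW16}. We hide these bits among random ones according to a key, as in Sherstov's pattern matrix method~\cite{She11}. A query chosen without the key then cannot tell the two distributions apart. However, the marginal distribution of $x$ reveals the key, so a second round succeeds.

We let the key leak, and place another hard instance behind it. Given an instance that resists $R$ rounds, we encode each example $z\in\{0,1\}^d$ by $d$ blocks. The OR of block $i$ is usually $z_i$, and any $k$ bits of the encoding reveal nothing about $z$. We then hide the encoding with a new key. The first round is spent on the new key. An OR of ORs is again a disjunction, so the target stays in the class.

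\paragraph{Sharing a String}
Encoding each bit separately with error $\eps/d$ needs blocks of length $k^2d/\eps$. We let all blocks fail on one common event, and obtain length $O(k^2\sqrt d/\eps)$, which is optimal. By duality, this amounts to bounding $|p(z)-p(0)|$ for every degree-$k$ polynomial $p$ by the $L_1$ norm of $p$ under one fixed distribution. We obtain this distribution by extending $p$ to a complex polydisc. There, the cost of evaluating $p$ at $z$ is governed by $\|z\|_2$ instead of $\|z\|_1$. Two levels of the construction use $O(k^5)$ variables.

\paragraph{Two Rounds}
To reach $k^{9/2}$ variables, we hide one carefully chosen distribution instead of an arbitrary string. The inner key is a set $S$ of $s$ out of $Ls$ coordinates, and each example has about $k^2$ ones. By symmetry, only the number $a$ of ones in $S$ and the total number $v$ of ones matter. Noise that is independent of $S$ lies mostly in the parabola $|a-v/L|\lesssim\sqrt{v/L}$. We show that degree-$k$ polynomials cannot resolve the tip of this parabola below width $r\approx\sqrt s/k$.

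This gives two constraints. Negative examples miss $S$ although $k^2/L$ hits are expected, so we need $k^2/L\lesssim r$. Rare examples have up to $k^2$ hits, and we show that they can be hidden once $r\gtrsim\sqrt k$. Hence $s\approx k^3$ and $L\approx k^{3/2}$.

\paragraph{Organization}
Section~\ref{sec:prelims} reduces our lower bounds to the construction of hard families. Sections~\ref{sec:many} and~\ref{sec:two} prove Theorems~\ref{thm:many} and~\ref{thm:two}, and Section~\ref{sec:dnf} treats DNF. The Appendix contains three elementary estimates, the optimality of the encoding, and the two-round upper bound.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $W(x)=\sum_ix_i$ and $W_S(x)=\sum_{i\in S}x_i$. For a distribution $P$ and a function $g$, let $P(g)=\E_{x\sim P}[g(x)]$. The point mass at $z$ is $\delta_z$. For a random variable $X$, let $\|X\|_j=(\E|X|^j)^{1/j}$. The letter $C$ denotes an absolute constant that may change between occurrences.

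\paragraph{Moment Matching}
Two distributions on $\{0,1\}^m$ are \emph{$k$-wise indistinguishable} if they give the same expectation to every polynomial of degree at most $k$.

\begin{fact}[Symmetrization~\cite{MP69}]\label{fct:sym}
Partition the coordinates into blocks. The average of a polynomial of degree at most $k$ over all strings with prescribed block weights is a polynomial of total degree at most $k$ in those weights.
\end{fact}

\begin{fact}\label{fct:absorb}
Let $V$ be a linear space of real functions on a finite set that contains the constants, and let $\eps\in(0,1)$. Suppose that distributions $\mu,\mu_0,\nu$ satisfy $|\mu(p)-\mu_0(p)|\le\eps\,\nu(|p|)$ for all $p\in V$. Then there is a distribution $\nu'$, supported within the support of $\nu$, such that $(1-\eps)\mu+\eps\nu'$ and $(1-\eps)\mu_0+\eps\nu$ agree on $V$.
\end{fact}
\begin{proof}
By the Hahn--Banach theorem, there is a function $h$ with $|h|\le1$ such that $\mu(p)-\mu_0(p)=\eps\,\nu(hp)$ on $V$. Taking $p=1$ gives $\nu(h)=0$. Let $\nu'$ have density $1-(1-\eps)h$ with respect to $\nu$.
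\end{proof}

\paragraph{Masking}
A \emph{masking key} is a uniformly random pair $\kappa=(e,c)\in[4]^m\times\{0,1\}^m$. On input $u\in\{0,1\}^m$, the randomized map $\Mask_\kappa$ forms bits $x_{i,l}$ for $i\in[m]$ and $l\in[4]$. It sets $x_{i,e_i}=u_i\oplus c_i$ and draws the other bits uniformly and independently. It outputs these $4m$ bits together with their negations. Each $u_i$ appears in the output at a position determined by $\kappa$. Hence a monotone disjunction of $u$ is also a monotone disjunction of $\Mask_\kappa(u)$. The next lemma is the pattern matrix bound of~\cite{She11} in the form we need.

\begin{lemma}\label{lem:mask}
If $\mu$ and $\mu'$ are $k$-wise indistinguishable, then for every $g:\{0,1\}^{8m}\to[-1,1]$,
\[\E_\kappa\left|(\Mask_\kappa\mu)(g)-(\Mask_\kappa\mu')(g)\right|\le2^{-k}.\]
\end{lemma}
\begin{proof}
View $g$ as a function of the $4m$ bits $x_{i,l}$, with Fourier coefficients $\hat g$. For $A\subseteq[m]$, let $\chi_A$ be the corresponding character and let $e(A)=\{(i,e_i):i\in A\}$. The difference equals
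\[\sum_{|A|>k}\hat g(e(A))\,\chi_A(c)\,\big(\mu(\chi_A)-\mu'(\chi_A)\big).\]
Its second moment over $c$ is at most $4\sum_{|A|>k}\hat g(e(A))^2$. A fixed set of size $j$ has the form $e(A)$ with probability at most $4^{-j}$. By Parseval's identity, the second moment over $\kappa$ is at most $4\cdot4^{-k-1}$.
\end{proof}

\paragraph{Hard Families}
In the following definition, $K_j$ is the information that the learner may acquire in round $j$.

\begin{definition}[Hard family]\label{def:hard}
An \emph{$(R,\eta,\xi)$-hard family} has independent random keys $K=(K_1,\dots,K_R)$. For each value of $K$ it has a concept $f_K$ and two distributions $P^0_K,P^1_K$. For each $j\in[R]$ it has a reference distribution $Q_{K_{\le j}}$ that depends only on $K_1,\dots,K_j$. We require:
\begin{enumerate}
\item $\pr_{x\sim P^b_K}[f_K(x)\ne b]\le\eta$ for all $K$ and $b\in\{0,1\}$.
\item For every $j\in[R]$, every value of $K_{<j}$, every $b$ and every $[-1,1]$-valued function $g$,
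\[\E_{K_{\ge j}}\left|P^b_K(g)-Q_{K_{\le j}}(g)\right|\le\xi.\]
\end{enumerate}
The family is \emph{one-sided} if $f_K=1$ on the support of $P^1_K$.
\end{definition}

\begin{fact}\label{fct:product}
Take $m$ copies of a hard family with independent keys, and bits $b_1,\dots,b_m$. Regard the $m$ keys of index $j$ as a single key. Then Property 2 holds with $m\xi$ in place of $\xi$ for the product $P^{b_1}\otimes\dots\otimes P^{b_m}$ and the products of the reference distributions.
\end{fact}
\begin{proof}
Replace the factors one at a time. In each step, fix the keys of the other copies and average $g$ over their factors. Then apply Property 2 to the remaining copy.
\end{proof}

The next proof uses two halves that predict opposite labels, an idea from~\cite{DF20}.

\begin{lemma}\label{lem:reduction}
Suppose there is an $(R,\eta,\xi)$-hard family of monotone disjunctions on at most $n/2$ variables. Then every $R$-round $\eta$-weak learner for monotone disjunctions over $\{0,1\}^n$ has complexity at least $1/(12\xi)$. The same holds for read-once monotone DNFs.
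\end{lemma}
\begin{proof}
Draw independent key tuples $K',K''$ and a uniform bit $\sigma$. Under $D$, the label $y$ is uniform, and given $y$,
\[x=(x',x'')\sim P^{\,y\oplus\sigma}_{K'}\otimes P^{\,y\oplus\sigma\oplus1}_{K''}.\]
Unused coordinates are zero. One of $f_{K'}(x')$ and $f_{K''}(x'')$ has error at most $\eta$, so $\opt\le\eta$.

Consider the \emph{reference run}, in which each query of round $j$ is answered by its expectation under $Q_{K'_{\le j}}\otimes Q_{K''_{\le j}}$ with an independent uniform label. This run does not depend on $\sigma$. Changing $\sigma$ flips the label of $D$, so the errors of any hypothesis for the two values of $\sigma$ sum to $1$. Thus the reference run achieves error less than $1/2$ with probability at most $1/2$.

In the reference run, all correlational queries receive the answer $0$. So the entire list of queries of round $j$ is determined by the algorithm's coins and by $K'_{<j},K''_{<j}$. Condition on these. Apply Fact~\ref{fct:product} to $\phi(\cdot,0)$ and $\phi(\cdot,1)$ for each query $\phi$ on the list. It shows that the expected distance between the reference answer and $\E_D[\phi]$ is at most $2\xi$. Summing over all queries and using Markov's inequality, some reference answer is off by more than $\tau$ with probability at most $2q\xi/\tau$.

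Let the oracle give the reference answer when it is valid, and the exact answer otherwise. The learner then succeeds with probability at most $1/2+2q\xi/\tau$, and this must be at least $2/3$.
\end{proof}

\section{Lower Bound for Any Number of Rounds}\label{sec:many}

This section constructs the following families and deduces Theorem~\ref{thm:many}.

\begin{theorem}\label{thm:family}
For all integers $R,k\ge1$ and all $\eta\in(0,1/2]$, there is a one-sided $(R,\eta,2^{-k})$-hard family of monotone disjunctions on at most $(3208\,Rk^2/\eta)^{1/(2\gamma_R)}$ variables.
\end{theorem}

The main step is to choose the block weights of the encoding. The case $d=1$ is essentially the one-bit secret sharing scheme of~\cite{BIVW16}; see also~\cite{BMTW19}. Our proof uses two classical inequalities, the Bernstein--Walsh bound for a cube~\cite{Sic62} and the point evaluation bound in the Hardy space of a polydisc~\cite{CG86}. We include their short proofs.

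\begin{lemma}[Sharing a String]\label{lem:share}
Let $d,k\ge1$, let $\eps\in(0,1)$, and let $\ell\ge400k^2\sqrt d/\eps$ be an integer. There are distributions $\nu_z$ on $G=\{1,\dots,\ell\}^d$, for $z\in\{0,1\}^d$, such that the distributions $\pi_z=(1-\eps)\delta_z+\eps\nu_z$ all agree on polynomials of total degree at most $k$.
\end{lemma}
\begin{proof}
Let $p$ range over real polynomials of total degree at most $k$ in $d$ variables. By Fact~\ref{fct:absorb}, it suffices to find one distribution $\nu$ on $G$ such that
\begin{equation}\label{eq:goal}
|p(z)-p(0)|\le\eps\,\nu(|p|)\qquad\text{for all $p$ and all $z\in\{0,1\}^d$.}
\end{equation}
Put $\rho=(\ell-1)/k^2$, so that $\rho\ge399\sqrt d/\eps$. Let $\|p\|_G$ and $\|p\|_\square$ be the maxima of $|p|$ on $G$ and on $[1,\ell]^d$.

\emph{Step 1: from the grid to the cube.}
Two applications of Markov's polynomial inequality give $|\partial_i^2p|\le(2/\rho)^2\|p\|_\square$ on the cube. Round a point of the cube to $G$ one coordinate at a time, randomly and without bias. Each step changes the expectation of $p$ by at most $\frac18\max|\partial_i^2p|$. Hence $\|p\|_\square\le\|p\|_G+\frac d{2\rho^2}\|p\|_\square$, and so $\|p\|_\square\le2\|p\|_G$.

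\emph{Step 2: from the cube to a polydisc.}
Let $w\in\mathbb C^d$ have $|w_i|\le\rho$ for all $i$. Rescale $[1,\ell]$ to $[-1,1]$. Each $w_i$ becomes a point $w_i'$ within $4/k^2$ of $-1$. With $\vartheta=\sqrt8/k$, we have
\[|w'_i+1|+|w'_i-1|\le2+8/k^2\le2\cosh\vartheta.\]
So $w_i'$ lies in the filled ellipse with semi-axes $\cosh\vartheta$ and $\sinh\vartheta$. That is, $w_i'=(a_ie^\vartheta+\bar a_ie^{-\vartheta})/2$ for some $|a_i|\le1$. The curve $\zeta\mapsto\big((a_i\zeta+\bar a_i\zeta^{-1})/2\big)_{i}$ maps the unit circle into $[-1,1]^d$. Along this curve, $\zeta^{-k}p$ is a polynomial in $1/\zeta$. The maximum principle gives
\[|p(w)|\le e^{k\vartheta}\|p\|_\square\le34\|p\|_G.\]

\emph{Step 3: the distribution $\nu$.}
Let $\zeta$ be uniform on the torus $\{\zeta\in\mathbb C^d:|\zeta_i|=1\}$. Apply the Hahn--Banach theorem to the real and imaginary parts of $p\mapsto p(\rho\zeta)$. This gives $\sigma_\zeta\in\mathbb C^G$ with $\|\sigma_\zeta\|_1\le68$ and $p(\rho\zeta)=\sum_{\theta\in G}\sigma_\zeta(\theta)p(\theta)$ for all $p$. To make the choice measurable, take the such vector of least Euclidean norm. Let $\nu(\theta)$ be proportional to $\E_\zeta|\sigma_\zeta(\theta)|$. Then
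\[\E_\zeta|p(\rho\zeta)|\le68\,\nu(|p|)\qquad\text{for all }p.\]

\emph{Step 4: evaluation near the origin.}
Let $w\in\mathbb C^d$ with $\|w\|_2^2\le1/2$. Cauchy's formula in each variable gives
\[p(\rho w)\prod_i(1-|w_i|^2)=\E_\zeta\Big[p(\rho\zeta)\prod_i\frac{1-\bar w_i\zeta_i}{1-w_i\bar\zeta_i}\Big].\]
The product on the left is at least $1/2$, and the product on the right has modulus $1$. Therefore $|p(\rho w)|\le136\,\nu(|p|)$. For $z\in\{0,1\}^d$, the function $\lambda\mapsto p(\lambda z)-p(0)$ thus has modulus at most $272\,\nu(|p|)$ on the disc $|\lambda|\le\rho/\sqrt{2d}$. By the Schwarz lemma, its modulus at $\lambda=1$ is at most $272\sqrt{2d}\,\nu(|p|)/\rho\le\eps\,\nu(|p|)$. This is~\eqref{eq:goal}.
\end{proof}

Define $\Enc(z)\in(\{0,1\}^\ell)^d$ as follows. Draw $\theta\sim\pi_z$, and independently for each $i$ let block $i$ be a uniform string of weight $\theta_i$. By Fact~\ref{fct:sym}, the distributions $\Enc(z)$ are $k$-wise indistinguishable. With probability at least $1-\eps$ the block weights are exactly $z$, and otherwise every block is nonzero.

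\begin{lemma}[Adding a Round]\label{lem:add}
Suppose there is a one-sided $(R,\eta,2^{-k})$-hard family of monotone disjunctions on $d$ variables, where $R\ge0$. Then for every $\eps\in(0,1)$ there is a one-sided $(R+1,\eta+\eps,2^{-k})$-hard family of monotone disjunctions on at most $3208\,k^2d^{3/2}/\eps$ variables.
\end{lemma}
\begin{proof}
Take $\ell=\lceil400k^2\sqrt d/\eps\rceil$, and let $T_\kappa=\Mask_\kappa\circ\Enc$. Its output has $8d\ell\le3208\,k^2d^{3/2}/\eps$ bits. The new keys are $(\kappa,K_1,\dots,K_R)$, in this order. The new distributions are $T_\kappa P^b_K$. The new references are $T_\kappa\delta_0$ for the first key and $T_\kappa Q_{K_{\le j}}$ for key number $j+1$.

If $f_K(z)=\bigvee_{i\in S}z_i$, the new concept is the OR of all bits in the blocks $i\in S$, read from the positions given by $\kappa$. On $T_\kappa(z)$ it is always at least $f_K(z)$, and it equals $f_K(z)$ with probability at least $1-\eps$. This gives Property 1 and one-sidedness.

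For Property 2 with the first key, fix $K$ and apply Lemma~\ref{lem:mask} to $\Enc(P^b_K)$ and $\Enc(0)$. For a later key, $\kappa$ is fixed, and we apply Property 2 of the old family to $z\mapsto\E[g(T_\kappa(z))]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Start with one variable, no keys, $P^b=\delta_b$ and $f(x)=x$. Apply Lemma~\ref{lem:add} $R$ times with $\eps=\eta/R$. Let $B=3208\,Rk^2/\eta$. After $j$ steps there are at most $B^{c_j}$ variables, where $c_0=0$ and $c_{j+1}=1+\frac32c_j$. Hence $c_R=2((3/2)^R-1)=1/(2\gamma_R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $k=\lfloor n^{\gamma_R}\sqrt{\eta/R}/100\rfloor$. The claim is trivial if $k=0$. Otherwise, with $B$ and $c_R\ge1$ as above, $2B^{c_R}\le(10^4Rk^2/\eta)^{c_R}\le n$. Lemma~\ref{lem:reduction} shows that the complexity is at least $2^k/12$.
\end{proof}

\section{Lower Bound for Two Rounds}\label{sec:two}

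For two rounds, a more economical family exists.

\begin{theorem}\label{thm:family-two}
Fix $\eps\in(0,1/4]$. For every power of two $k\ge2$ there is a $(2,4\eps,\sqrt{N+1}\,2^{-k})$-hard family of monotone disjunctions on $8N$ variables, where $N=O_\eps(k^{9/2}\log^4k)$.
\end{theorem}

The proof has two ingredients. The first is a one-bit scheme in which large weights are very rare. Dual polynomials for OR with decaying tails are a familiar tool~\cite{BT17}. We need a bound on every moment, which we get by reweighting with a product of Fej\'er kernels.

\begin{lemma}[Light Tails]\label{lem:light}
For $\eps$ and $k$ as above, there are an integer $w=\Lambda k^2$, with $1\le\Lambda=O(\eps^{-1}\log^2k)$, and distributions $\psi_0,\psi_1$ on $\{0,\dots,w\}$ with the same first $k$ moments, such that $t\sim\psi_b$ satisfies
\[\pr[t\ne b]\le2\eps\qquad\text{and}\qquad\|t\|_j\le8\Lambda j^2\quad\text{for all integers }j\ge1.\]
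\end{lemma}
\begin{proof}
Let $k'=k(\log_2k+2)$ and $w=\lceil400k'^2/\eps\rceil$. Lemma~\ref{lem:share} with $d=1$ gives distributions $\pi_0,\pi_1$ on $\{0,\dots,w\}$ with the same first $k'$ moments, where $\pi_b$ has mass at least $1-\eps$ at $b$.

Define the polynomial $\Phi_m$ of degree $m-1$ by $\Phi_m(w\sin^2\varphi)=\sin^2(m\varphi)/(m^2\sin^2\varphi)$. Then $\Phi_m(0)=1$. On $[0,w]$ we have $0\le\Phi_m(t)\le1$ and $t\,\Phi_m(t)\le w/m^2$. Put
\[u=\prod_{i=0}^{\log_2k}\big(\Phi_{k/2^i}\big)^{2^i}.\]
Its degree is at most $k'-k$. So $Z=\pi_0(u)=\pi_1(u)\ge1-\eps$, and the distributions $\psi_b=u\pi_b/Z$ have the same first $k$ moments. Since $u\le1$, we have $\pr[t\ne b]\le\eps/Z\le2\eps$.

For $j\le k$, choose $i$ with $j\le2^i<2j$. Then $t^ju(t)\le(t\,\Phi_{k/2^i}(t))^j\le(4\Lambda j^2)^j$, and dividing by $Z\ge1/2$ gives the moment bound. For $j>k$, use $t\le w\le\Lambda j^2$.
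\end{proof}

The second ingredient replaces inequality~\eqref{eq:goal}. For a polynomial $F$ on $\{0,1\}^N$ and a set $S$, let $\tilde F(a,v)$ be the polynomial from Fact~\ref{fct:sym} that gives the average of $F$ over the strings with $W_S(x)=a$ and $W(x)=v$.

\begin{lemma}[Extrapolation from a Parabola]\label{lem:parabola}
There is an absolute constant $C_0\ge1$ with the following property. Let $k\ge1$, $L\ge2$ and $r\ge12\sqrt k$ be integers, and put $s=16r^2k^2$ and $N=Ls$. There is a distribution $\nu$ on $\{0,1\}^N$ such that, for every $S\subseteq[N]$ of size $s$, every $F$ of degree at most $k$, and all $a,v\ge0$,
\[|\tilde F(a,v)-F(0)|\le\nu(|F|)\sum_{j=1}^{2k}\left(\frac{C_0\sqrt{v/L}}{rj}+\frac{C_0\,|a-v/L|}{rj^{3/2}}\right)^j.\]
\end{lemma}

We use three elementary estimates, proved in Appendix~\ref{app:facts}. Let $\M$ consist of $\pm1$ and the even integers in $[-2k,2k]$. We write $[z^j]g$ for the coefficient of $z^j$ in $g$.

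\begin{fact}\label{fct:interp1}
If $\deg g\le2k$ and $j\ge1$, then $|[z^j]g|\le(C/j)^j\sum_{m\in\M}|g(m)|/(1+|m|)^3$.
\end{fact}

\begin{fact}\label{fct:interp2}
Let $j\ge1$ and let $H$ be a positive multiple of $j+1$. If $\deg g\le j$, then for every $l$ we have $|[z^l]g|\le C^jH^{-l}\cdot\frac1H\sum_{h=0}^{H-1}|g(h)|$.
\end{fact}

\begin{fact}\label{fct:hyper}
Let $L\ge2$ and $1\le\mu\le s/4$ be integers, let $|S|=s$, and let $x\in\{0,1\}^{Ls}$ be a uniform string of weight $L\mu$. For every integer $\Delta$ with $|\Delta|\le\mu/2$, we have $\pr[W_S(x)=\mu+\Delta]\ge e^{-6\Delta^2/\mu}/(7\sqrt\mu)$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:parabola}]
For $m\in\M$, let $\nu_m$ be uniform on the strings of weight $Lr^2m^2$. Let $\nu$ be the mixture of the $\nu_m$ with weights proportional to $(1+|m|)^{-2}$. It does not depend on $S$. Write
\[\tilde F(a,v)=\sum_{i+l\le k}c_{il}\Big(\frac v{Lr^2}\Big)^i\Big(a-\frac vL\Big)^l,\]
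so that $c_{00}=F(0)$. Restrict $\tilde F$ to a family of parabolas, indexed by $h$:
\[J(m,h)=\tilde F(r^2m^2+hm,\;Lr^2m^2)=\sum_{j=0}^{2k}m^jJ_j(h),\qquad J_j(h)=\sum_{2i+l=j}c_{il}h^l.\]
The key point is that $J_j$ has degree at most $j$.

Fix $1\le j\le2k$ and put $H=(j+1)\lceil r/\sqrt j\rceil$. Then $r\sqrt j\le H\le4r\sqrt j$. Let $m\in\M$ be nonzero and put $\mu=r^2m^2\le s/4$. For $0\le h<H$ we have $|hm|\le4\sqrt{j\mu}\le\mu/2$, because $\sqrt\mu\ge r\ge8\sqrt j$. By Fact~\ref{fct:hyper}, each of the disjoint events $W_S(x)=\mu+hm$ has probability at least $C^{-j}/(r|m|)$ under $\nu_m$. The conditional mean of $F$ on this event is $J(m,h)$. Since $H\ge r$,
\[\frac1H\sum_{h=0}^{H-1}|J(m,h)|\le C^j(1+|m|)\,\nu_m(|F|).\]
This also holds for $m=0$, where $J(0,h)=F(0)$ and $\nu_0=\delta_0$.

Apply Fact~\ref{fct:interp1} to $J(\cdot,h)$ and average over $h$. This gives
\[\frac1H\sum_{h=0}^{H-1}|J_j(h)|\le(C/j)^j\sum_{m\in\M}\frac{\nu_m(|F|)}{(1+|m|)^2}\le(C/j)^j\,\nu(|F|).\]
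Fact~\ref{fct:interp2} now yields
\[|c_{il}|\le(C_0/j)^j\,(r\sqrt j)^{-l}\,\nu(|F|)\qquad\text{whenever }2i+l=j.\]
Substitute this into the expansion of $\tilde F$. The lemma follows from $\sum_{2i+l=j}X^{2i}Y^l\le(X+Y)^j$, with $X=\sqrt{v/L}/r$ and $Y=|a-v/L|/(r\sqrt j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family-two}]
Take $w,\Lambda,\psi_0,\psi_1$ from Lemma~\ref{lem:light}, and set
\[\Gamma=\ln(1/\eps),\qquad L=\lceil k^{3/2}\rceil,\qquad r=\big\lceil36C_0\Gamma\Lambda\sqrt k/\eps\big\rceil,\qquad s=16r^2k^2,\qquad N=Ls.\]
Then $N=O_\eps(k^{9/2}\log^4k)$. Put $\beta=1/L$ and $p=\Gamma w/N$. Note that $\Gamma\ge1$, $\beta\le1/2$ and $p/\beta=\Gamma w/s\le1/16$.

\emph{The inner distributions.}
For any $S\subseteq[N]$, define $A^b_S$ as follows. Draw $t\sim\psi_b$ and put $\lambda=\Gamma t/s\in[0,p/\beta]$. Then draw the bits $x_i$ independently with means
\[\theta_i=p+(\lambda-p)\,\frac{\Ind[i\in S]-\beta}{1-\beta}.\]
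The mean is $\lambda$ on $S$ and $(p-\beta\lambda)/(1-\beta)\in[0,2p]$ outside $S$. Each $\theta_i$ is affine in $t$, so $A^0_S$ and $A^1_S$ are $k$-wise indistinguishable.

Suppose $|S|=s$. If $t=0$, then $W_S(x)=0$. If $t=1$, then $W_S(x)=0$ with probability at most $e^{-\Gamma}=\eps$. Hence $\bigvee_{i\in S}x_i=b$ with probability at least $1-3\eps$ under $A^b_S$.

\emph{The bit $b$ is hidden when $S$ is unknown.}
First let $S$ contain each coordinate independently with probability $\beta$. Let $\varphi_i(S)=(\Ind[i\in S]-\beta)/\sqrt{\beta(1-\beta)}$. Then
\[\frac{\theta_i-p}{\sqrt{p(1-p)}}=\rho_t\,\varphi_i(S),\qquad\text{where}\quad\rho_t=(\lambda-p)\sqrt{\frac{\beta}{(1-\beta)p(1-p)}}.\]
Here $\rho_t$ is affine in $t$, and $\rho_t^2\le4p/\beta\le1/4$. Let $g:\{0,1\}^N\to[-1,1]$ have $p$-biased Fourier coefficients $\hat g(I)$. The first $k$ moments of $t$ match, so
\[A^1_S(g)-A^0_S(g)=\sum_{|I|>k}\hat g(I)\Big(\E_{\psi_1}\big[\rho_t^{|I|}\big]-\E_{\psi_0}\big[\rho_t^{|I|}\big]\Big)\prod_{i\in I}\varphi_i(S).\]
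The products are orthonormal, so the second moment over $S$ is at most $4^{-k}$. The most likely size of $S$ is $s$, and it has probability at least $1/(N+1)$. From now on let $S$ be a uniform set of size $s$. Conditioning gives
\begin{equation}\label{eq:inner}
\E_S\left|A^1_S(g)-A^0_S(g)\right|\le\sqrt{N+1}\;2^{-k}.
\end{equation}

\emph{A little noise hides $S$ from low degrees.}
Fix $S$, draw $x\sim A^0_S$, and put $a=W_S(x)$ and $v=W(x)$. Given $t$, these are sums of independent bits with means $\Gamma t$ and $\Gamma w$. A sum $X$ of independent bits with mean $\mu$ satisfies $\|X\|_j\le\mu+j$; this follows by induction from $\E X^j\le\mu\,\E(X+1)^{j-1}$. So for $1\le j\le2k$,
\[\|a\|_j\le\Gamma\|t\|_j+j\le9\Gamma\Lambda j^2,\qquad\|v/L\|_j\le2\Gamma w/L\le2\Gamma\Lambda\sqrt k.\]
Using $\sqrt{v/L}\le1+v/L$, we obtain
\[\left\|\frac{C_0\sqrt{v/L}}{rj}+\frac{C_0\,|a-v/L|}{rj^{3/2}}\right\|_j\le\frac{C_0}r\Big(1+4\Gamma\Lambda\sqrt k+9\Gamma\Lambda\sqrt{2k}\Big)\le\frac\eps2.\]
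The distribution $A^0_S$ is invariant under the permutations that preserve $S$, so $A^0_S(F)=\E\tilde F(a,v)$. Let $\nu$ be the distribution of Lemma~\ref{lem:parabola}. For every $F$ of degree at most $k$,
\[|A^0_S(F)-F(0)|\le\nu(|F|)\sum_{j\ge1}(\eps/2)^j\le\eps\,\nu(|F|).\]
By Fact~\ref{fct:absorb}, there is a distribution $\nu_S$ such that $(1-\eps)A^0_S+\eps\nu_S$ is $k$-wise indistinguishable from $U=(1-\eps)\delta_0+\eps\nu$. The same is then true of $(1-\eps)A^1_S+\eps\nu_S$. The distribution $U$ does not depend on $S$.

\emph{The family.}
The first key is a masking key $\kappa$, and the second key is $S$. Set
\[P^b_{\kappa,S}=\Mask_\kappa\big((1-\eps)A^b_S+\eps\nu_S\big),\qquad Q_\kappa=\Mask_\kappa U,\qquad Q_{\kappa,S}=P^0_{\kappa,S}.\]
The concept is $\bigvee_{i\in S}x_i$, read from the positions given by $\kappa$. Its error is at most $4\eps$. Property 2 for the first key follows from Lemma~\ref{lem:mask} for each fixed $S$. For the second key, fix $\kappa$ and apply~\eqref{eq:inner} to $x\mapsto\E[g(\Mask_\kappa(x))]$.
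\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume $\eta\le1$. Apply Theorem~\ref{thm:family-two} with $\eps=\eta/4$ and the largest power of two $k$ for which $16N\le n$. Then $k=\Omega(n^{2/9}/\log n)$. By Lemma~\ref{lem:reduction}, the complexity is at least $2^k/(12\sqrt n)$.
\end{proof}

\section{Realizable Learning of DNF}\label{sec:dnf}

Polynomial-size DNFs can be learned in time $2^{\tilde O(n^{1/3})}$~\cite{KS04}, while the classical SQ lower bound is $n^{\Omega(\log n)}$~\cite{BFJKMR94}. The families of Section~\ref{sec:many} are one-sided, so repetition removes their noise.

\begin{theorem}\label{thm:dnf}
For every constant $R$, every $R$-round $0$-weak learner for read-once monotone DNFs over $\{0,1\}^n$ has complexity $2^{\Omega(n^{\gamma_R/(1+\gamma_R)})}$. The exponent is $1/3$ for one round and $1/6$ for two rounds.
\end{theorem}
\begin{proof}
Take $k$ independent copies of the family of Theorem~\ref{thm:family} with $\eta=1/2$, on disjoint sets of variables. Let $\bar P^b$ be the product of the $k$ distributions $P^b$, and let $f$ be the AND of the $k$ disjunctions. Then $f=1$ always under $\bar P^1$, and $f=1$ with probability at most $2^{-k}$ under $\bar P^0$.

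Condition $\bar P^0$ on $f=0$. This changes the expectation of a $[-1,1]$-valued function by at most $2^{1-k}$. By Fact~\ref{fct:product}, the result is an $(R,0,(k+2)2^{-k})$-hard family. Now negate $f$, negate all variables, and exchange $\bar P^0$ with $\bar P^1$. The concepts become read-once monotone DNFs with $k$ terms on $O_R(k^{1+1/\gamma_R})$ variables. Apply Lemma~\ref{lem:reduction} with the largest admissible $k$.
\end{proof}

\section{Conclusions and Open Problems}

The step from one round to two lowers the exponent for agnostically learning disjunctions from $1/2$ to at most $1/3$. We have shown that this step cannot go below $2/9$, and that the exponent stays positive for every constant number of rounds. The exact two-round exponent remains open. So does a super-polynomial lower bound at constant excess error with unlimited adaptivity. The instances of Section~\ref{sec:many} do not provide one: for small $\eta$, each key can be read from coordinate means once the earlier keys are known. It is also open whether $O(\log\log n)$ rounds allow quasi-polynomial complexity. Appendix~\ref{app:opt} shows that a shorter encoding with the same guarantees cannot improve our recursion.

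\begin{thebibliography}{BFJKMR94}
\small
\bibitem[ABS10]{ABS10} P.~Awasthi, A.~Blum, and O.~Sheffet. Improved guarantees for agnostic learning of disjunctions. \emph{COLT}, 2010.
\bibitem[BFJKMR94]{BFJKMR94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[BIVW16]{BIVW16} A.~Bogdanov, Y.~Ishai, E.~Viola, and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}, 2016.
\bibitem[BMTW19]{BMTW19} A.~Bogdanov, N.~Mande, J.~Thaler, and C.~Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
\bibitem[BT17]{BT17} M.~Bun and J.~Thaler. A nearly optimal lower bound on the approximate degree of AC$^0$. \emph{FOCS}, 2017.
\bibitem[CG86]{CG86} B.~Cole and T.~Gamelin. Representing measures and Hardy spaces for the infinite polydisk algebra. \emph{Proc. London Math. Soc.}, 1986.
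\bibitem[CPS26]{CPS26} X.~Chen, S.~Patel, and R.~Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. 2026.
\bibitem[DF19]{DF19} A.~Daniely and V.~Feldman. Locally private learning without interaction requires separation. \emph{NeurIPS}, 2019.
\bibitem[DF20]{DF20} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem[DKR25]{DKR25} I.~Diakonikolas, D.~M.~Kane, and L.~Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
\bibitem[ENP22]{ENP22} A.~Edmonds, A.~Nikolov, and T.~Pitassi. On learning and refutation in noninteractive local differential privacy. \emph{NeurIPS}, 2022.
\bibitem[Fel12]{Fel12} V.~Feldman. A complete characterization of statistical query learning with applications to evolvability. \emph{J. Comput. Syst. Sci.}, 2012.
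\bibitem[GKK20]{GKK20} A.~Gollakota, S.~Karmalkar, and A.~Klivans. The polynomial method is universal for distribution-free correlational SQ learning. arXiv preprint, 2020.
\bibitem[JMR20]{JMR20} M.~Joseph, J.~Mao, and A.~Roth. Exponential separations in local differential privacy. \emph{SODA}, 2020.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 1998.
\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem[KLNRS11]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 2011.
\bibitem[KS04]{KS04} A.~Klivans and R.~Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem[KSS94]{KSS94} M.~Kearns, R.~Schapire, and L.~Sellie. Toward efficient agnostic learning. \emph{Machine Learning}, 1994.
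\bibitem[MP69]{MP69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem[NS94]{NS94} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 1994.
\bibitem[Pat26]{Pat26} S.~Patel. A separation between distribution-free SQ learning and dimension complexity. arXiv:2609.19780, 2026.
\bibitem[She11]{She11} A.~Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 2011.
\bibitem[Sic62]{Sic62} J.~Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. \emph{Trans. Amer. Math. Soc.}, 1962.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted Proofs from Section~\ref{sec:two}}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fct:interp1}]
The $2k+3$ points of $\M$ are the roots of
\[\omega(z)=z(1-z^2)\prod_{i=1}^k\Big(1-\frac{z^2}{4i^2}\Big).\]
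Lagrange interpolation gives $g(z)=\sum_{m\in\M}g(m)\,\omega(z)/((z-m)\,\omega'(m))$.

For $|i|\le k$ we have $|\omega'(2i)|=|4i^2-1|\,(k-i)!\,(k+i)!/k!^2\ge|4i^2-1|$. Wallis's product gives $|\omega'(\pm1)|\ge4/\pi$. So $|\omega'(m)|\ge(1+|m|)^2/4$ on $\M$.

For $m\ne0$ we have $(1-z^2/m^2)/(z-m)=-(1+z/m)/m$. Also $\prod_{i\ge1}(1+|z|^2/(4i^2))\le e^{\pi|z|/2}$. Hence $|\omega(z)/(z-m)|\le2e^{5|z|}/(1+|m|)$ for all complex $z$ and all $m\in\M$. It follows that
\[|g(z)|\le8e^{5|z|}\sum_{m\in\M}\frac{|g(m)|}{(1+|m|)^3}.\]
Apply Cauchy's estimate on the circle $|z|=j$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fct:interp2}]
Write $H=(j+1)T$. For $c\in\{0,\dots,T-1\}$, interpolate $g$ at the points $c+iT$, where $0\le i\le j$. On $|z|=H$, the $i$th Lagrange basis polynomial has modulus at most $(2H)^j/(T^j\,i!\,(j-i)!)\le C^j$. So $|g(z)|\le C^j\sum_i|g(c+iT)|$ on this circle. Averaging over $c$ gives $|g(z)|\le C^j(j+1)\frac1H\sum_{h=0}^{H-1}|g(h)|$. Apply Cauchy's estimate.
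\end{proof}

\begin{proof}[Proof of Fact~\ref{fct:hyper}]
Put $a_1=\mu$, $a_2=s-\mu$, $a_3=(L-1)\mu$ and $a_4=(L-1)(s-\mu)$. All four are at least $\mu$, and $a_1a_4=a_2a_3$. For feasible $\Delta\ge0$,
\[\frac{\pr[W_S(x)=\mu+\Delta]}{\pr[W_S(x)=\mu]}=\prod_{i=0}^{\Delta-1}\frac{(1-i/a_2)(1-i/a_3)}{(1+(i+1)/a_1)(1+(i+1)/a_4)}.\]
The formula for $\mu-\Delta$ is the same, with the pairs $(a_1,a_4)$ and $(a_2,a_3)$ exchanged. The ratio is at most $1$, so $\mu$ is a mode. The ratio is at least $e^{-6\Delta^2/\mu}$ when $\Delta\le\mu/2$.

The variance of $W_S(x)$ is at most $\mu$. By Chebyshev's inequality, at least $3/4$ of the mass lies on at most $5\sqrt\mu$ values. So the mode has probability at least $1/(7\sqrt\mu)$.
\end{proof}

\section{Optimality of the Encoding}\label{app:opt}

\begin{proposition}
Let $k\ge2$ and $\eps\le1/100$. Suppose that the distributions $\Enc(z)$ on $(\{0,1\}^\ell)^d$, for $z\in\{0,1\}^d$, are $k$-wise indistinguishable. Suppose also that the block weights of $\Enc(z)$ equal $z$ with probability at least $1-\eps$. Then $\ell=\Omega(k^2\sqrt d/\eps)$.
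\end{proposition}
\begin{proof}
Let $m=\min(\lfloor k/2\rfloor,\lfloor\sqrt\ell\rfloor)$. Define the polynomial $u$ of degree $m$ by $u(\ell\sin^2\varphi)=\sin^2(m\varphi)$. Then $u(0)=0$, $0\le u\le1$ on $[0,\ell]$, and $u(1)\ge4m^2/(\pi^2\ell)$.

Draw $z$ uniformly, let $\theta$ be the block weights of $\Enc(z)$, and put $T=\sum_i(2z_i-1)u(\theta_i)$. For fixed $z$, both $T$ and $T^2$ have degree at most $k$ in the encoded bits. We may therefore compute their expectations with $\Enc(0)$ in place of $\Enc(z)$. This gives $\E T=0$ and $\E T^2\le\eps d$.

The event $\theta=z$ contributes at least $(1-\eps)u(1)d/2$ to $\E T$. By Cauchy--Schwarz, its complement contributes at most $\eps\sqrt d$ in absolute value. Hence $4m^2/(\pi^2\ell)\le u(1)\le3\eps/\sqrt d$. This rules out $m=\lfloor\sqrt\ell\rfloor$. So $m=\lfloor k/2\rfloor$, and the claim follows.
\end{proof}

\section{The Upper Bound in Two Rounds}\label{app:upper}

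The following is a rearrangement of the SQ algorithm of~\cite{DKR25}. We bound only the complexity of Definition~\ref{def:model}; the last step searches over all disjunctions.

\begin{proposition}
Disjunctions over $\{0,1\}^n$ can be agnostically learned to excess error $\eps$ with complexity $2^{\tilde O((n/\eps)^{1/3})}$, using one batch of label-independent queries followed by one batch of correlational queries.
\end{proposition}
\begin{proof}
After adding negated variables, it suffices to treat $f_S=\bigvee_{i\in S}x_i$. The error of $f_S$ is $\pr[y=1]-\E[(2y-1)f_S]$. So it suffices to estimate $\E[(2y-1)f_S]$ within $\eps/2$ for every $S$. Let $T=\lceil(n/\eps)^{1/3}\rceil$ and $r=\lceil12n/(\eps T)\rceil$.

The first batch estimates $p_{B,i}=\pr[f_B(x)=0,\ x_i=1]$ within $1/T$, for all $i$ and all $|B|\le T$. Let $I_B$ be the set of $i$ whose estimate is at most $2/T$, and let $X_B=\{x:f_B(x)=0,\ W_{I_B}(x)\le r\}$. By Markov's inequality, $\pr[f_B(x)=0,\ x\notin X_B]\le3n/(Tr)\le\eps/4$.

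Every $S$ has a subset $B$ with $|B|\le T$ and $S\subseteq I_B$. Indeed, start with $B=\emptyset$ and keep adding any $i\in S$ with $p_{B,i}>1/T$. Each addition raises $\pr[f_B=1]$ by more than $1/T$.

The Chebyshev construction in~\cite[Lemma~3.2]{DKR25} gives a polynomial $u$ of degree $k=O(\sqrt r\log(2/\eps))$ with $|u(j)-\Ind[j>0]|\le\eps/8$ for $j=0,\dots,r$. We may assume $k\le r$. For any $B\subseteq S\subseteq I_B$, the function $f_B+\Ind_{X_B}\cdot u(W_S)$ is then within $3\eps/8$ of $f_S$ in $L_1(D)$. The multilinear coefficients of $u(W_S)$ are finite differences of $u$ at $0$, so they have magnitude at most $2^{k+1}$.

The second batch asks for the correlations of $f_B$ and of $\Ind_{X_B}\prod_{i\in A}x_i$, for all $|B|\le T$ and $|A|\le k$. With tolerance $\eps\,(2n)^{-O(k)}$, the answers give all the required estimates. The complexity is $(2n)^{O(T+k)}/\eps$.
\end{proof}

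\end{document}
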